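\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\PCTR}{PCTR}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\title{Double-Tall Ads and the Complexity of Grid Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which ad shapes a grid auction can lay out efficiently.
Click-through rates are separable and non-increasing in row-major order, and the
shapes come from a fixed finite catalog that contains the single square. An
optimal layout can be found in polynomial time if every shape lies within one
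row. For every other catalog the problem is strongly NP-hard, even when the
whole grid is available. In particular, double-wide ads are easy and double-tall
ads are hard. On a grid of $S$ squares, we solve the hard cases in time
$2^{O(\sqrt{S\log S})}$ times a polynomial, and we prove that this exponent is
optimal up to a constant factor under the Exponential Time Hypothesis. For
advertisers with one ad each and no reserve price, we also give a truthful
polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}
\label{section:introduction}

A retail website arranges its products in a grid and sells some of the squares
to advertisers. An advertiser who wants a larger picture needs more than one
square. \citet{GPR} designed an auction in which an ad is either
\emph{single-slot} or \emph{double-wide}, the latter covering two neighboring
squares of a row. In their model, the probability of a click is the product of
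an ad factor and a position multiplier, and the multipliers decrease in reading
order. They compute the optimal layout and the prices in quadratic time.

A bottle or a dress, however, fits a tall picture better than a wide one. It is
natural to ask whether the same auction can be run with \emph{double-tall} ads,
which cover two neighboring squares of a column, or with other shapes. There
seems to be no geometric obstacle. Double-tall ads in different columns never
overlap, and if they are the only ads, it is optimal to fill each column
greedily from the top and hand out the resulting positions in sorted order.
Single-slot ads alone are handled by sorting as well.

We show that the two formats together make the problem strongly NP-hard, and we
settle the question for all shapes. Fix any finite catalog of shapes that
contains the single square. If every shape lies within one row, the optimal
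layout can be computed in polynomial time. If some shape meets two rows, the
problem is strongly NP-hard. This holds even if every square of the grid is
available and all single-slot ads are identical.

We also determine how hard the hard cases are. On a grid with $R$ rows, $C$
columns and $S=RC$ squares, we compute an optimal layout in time
$$
2^{O(\min\{C,\ R\log C\})} \le 2^{O(\sqrt{S\log S})}
$$
times a polynomial. Thus a page with a fixed number of columns remains
tractable, and so does a carousel with a fixed number of rows. Conversely, once
$R$ and $C$ exceed a constant, the auction on an $R\times C$ grid can encode any
3-CNF formula whose number of clauses is a small constant times $\min\{C,R\log
C\}$. Under the Exponential Time Hypothesis (ETH), none of the exponents $C$,
$R\log C$ and $\sqrt{S\log S}$ can therefore be improved by more than a constant
factor. In particular, the running time $2^{O(\sqrt S)}$, familiar from planar
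packing problems, is not attainable. The extra logarithm comes from the ranking
of the ads. Which ad gets a position depends on how many ads precede it, so each
row carries a counter of $\log C$ bits across the page.

Our work is related to other auctions with several ad formats. \citet{Deng} sell
blocks of consecutive slots on a line. They give a polynomial algorithm when
slot quality has a bounded number of peaks, and they prove NP-hardness using
unboundedly many peaks and widths. The ad types problem with gap rules
\citep{Colini} is hard in general, but polynomial for a fixed number of types.
Rich ads under a space budget \citep{Cavallo,Batziou} lead to knapsack
constraints, and \citet{AWZ} study externalities between nearby ads. Our
hardness needs only two fixed formats, decreasing multipliers and no
externalities.

For some shapes, such as the $2\times2$ square, NP-hardness follows from known
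packing results \citep{FPT,AS}, provided that the available squares may form a
complicated region. That argument applies neither to double-tall ads nor to a
fully available grid. The closest classification of shapes that we know is due
to \citet{Chrobak}. Reconstructing a packing of a connected tile from its row
and column sums is easy for bars and NP-hard for all other tiles. There,
vertical bars are on the easy side.

\subsection{Structure of the paper}

Section~\ref{section:model} extends the click-through rate model to arbitrary
shapes. Section~\ref{section:layout} defines the layout problem and gives two
dynamic programs for it (Theorem~\ref{theorem:algorithm}).

Section~\ref{section:lower-bound} contains the main result, the matching lower
bound (Theorem~\ref{theorem:reduction} and Corollary~\ref{corollary:hardness}).

Section~\ref{section:pricing} computes prices and gives the truthful
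approximation scheme. Section~\ref{section:extensions} shows that hardness
persists when all formats share one sequence of multipliers. It also shows that
double-wide ads become hard if the multipliers are only required to decrease
along rows and along columns.

\section{Click-through rate model}
\label{section:model}

The grid has $R$ rows, $C$ columns and $S=RC$ squares. We identify the square
$(r,c)$ with its row-major number $(r-1)C+c$. Each square is either
\emph{available} for ads or not. Logarithms are to base $2$.

A \emph{shape} is a finite set $P\subset\Z^2$ of (row, column) pairs whose
lexicographically first element is $(0,0)$. It need not be connected. A shape is
\emph{flat} if it lies within one row. The single-slot, double-wide and
double-tall shapes are $\{(0,0)\}$, $\{(0,0),(0,1)\}$ and $\{(0,0),(1,0)\}$. A
\emph{catalog} is a list of shapes $P_1,\dots,P_F$ with $P_1=\{(0,0)\}$. The
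catalog is fixed, and hidden constants may depend on it.

Each ad $i=1,\dots,N$ has a \emph{format} $f_i\in\{1,\dots,F\}$. An ad of format
$f$ \emph{placed at position} $(r,c)$ covers the squares $(r,c)+P_f$. The
position is \emph{admissible} for format $f$ if all these squares are in the
grid and available.

\begin{definition}[Separable click-through rates]
\label{definition:separable}
Each ad $i$ has an \emph{ad factor} $\alpha_i>0$. Each format $f$ has
\emph{position multipliers} $\gamma^f_j>0$, indexed by its admissible positions
$j$ and non-increasing in $j$. The click-through rate of ad $i$ at position $j$
is $\PCTR_{i,j}=\alpha_i\gamma^{f_i}_j$.
\end{definition}

For single-slot ads this is the model of \citet{AGM}. For single-slot and
double-wide ads it is the model of \citet{GPR}. When there is only one shape $P$
besides the single square, we write $\beta_j$ for the single-slot multipliers
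and $\gamma_j$ for those of $P$. \citet{GPR} mention two special cases, which
make sense for any shape:
\begin{align}
\gamma_j&=\beta_j && \text{(\emph{position-based} model),}
\label{equation:position-based}\\
\gamma_j&=\sum_{j'\text{ covered from position }j}\beta_{j'}
&& \text{(\emph{slot-based} model).}
\label{equation:slot-based}
\end{align}
We return to them in Section~\ref{section:extensions}.

\section{Layout algorithm}
\label{section:layout}

In this section, we state the optimization problem and prove the upper bounds.

\subsection{Input}

The input consists of $R$ and $C$, the availability of each square, the position
multipliers, a reserve price, and the format $f_i$, ad factor $\alpha_i$ and
per-click bid $b_i\ge0$ of each ad. All numbers are rational. We denote the
length of the input by $L$, so $L\ge\max\{S,N\}$. The \emph{value} of ad $i$ is
$v_i=b_i\alpha_i$.

\subsection{Optimization problem}

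Ads that bid below the reserve price are discarded. An \emph{assignment} $\pi$
maps each remaining ad to an admissible position, or to $0$ if the ad is not
shown, so that no square is covered twice. The \emph{layout problem} is to
maximize the \emph{efficiency}
$$
\sum_{i\,:\,\pi(i)\ne0} b_i\PCTR_{i,\pi(i)}
=\sum_{i\,:\,\pi(i)\ne0} v_i\gamma^{f_i}_{\pi(i)}\:.
$$

\subsection{Algorithm}

\begin{theorem}[Upper bounds]
\label{theorem:algorithm}
For every fixed catalog, the layout problem can be solved in time
$2^{O(\min\{C,\,R\log C\})}\poly(L)$, and hence in time $2^{O(\sqrt{S\log
S})}\poly(L)$. If all shapes are flat, it can be solved in time $\poly(L)$.
\end{theorem}

The second bound follows from the first because a minimum is at most the
geometric mean. The rest of this section proves the other two claims.

\subsubsection{Preprocessing}

Let $v^f_1\ge v^f_2\ge\cdots$ be the values of the ads of format $f$, continued
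with zeros that stand for fictitious ads. A \emph{pattern} gives each square $j$
a label $x_j\in\{0,1,\dots,F\}$, where $x_j=f>0$ means that a copy of $P_f$ is
placed at position $j$. These positions must be admissible and the copies must
be disjoint. Put $\rank(j)=|\{j'\le j: x_{j'}=x_j\}|$. By the rearrangement
inequality, the best way to fill a pattern with ads has efficiency
\begin{equation}
\label{equation:pattern}
\sum_{j\,:\,x_j\neq0} v^{x_j}_{\rank(j)}\,\gamma^{x_j}_j\:.
\end{equation}
It suffices to maximize \eqref{equation:pattern} and then drop the fictitious
ads.

Let $h$ be the largest row coordinate and $w$ the largest absolute column
coordinate in the catalog. The positions of two overlapping copies are at most
$h$ rows and $2w$ columns apart.

\subsubsection{Dynamic programming}
\label{subsubsection:dp}

\paragraph{Row sweep.}
The first program is a direct extension of the one in \citet{GPR}. It labels the
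squares in row-major order. Its state consists of the current square, the number
of copies of each format placed so far, and the last $hC+2w$ labels. The state
determines which labels are allowed next and what they add to
\eqref{equation:pattern}. An optimal pattern is thus a maximum-weight path in an
acyclic graph with at most $(S+1)^{F+1}(F+1)^{hC+2w}$ vertices. The running time
is $2^{O(C)}\poly(L)$, and it is $\poly(L)$ if $h=0$.

\paragraph{Column sweep.}
For later use, we describe the second program for a \emph{band} of $H$
consecutive rows. Only copies contained in the band are allowed, and we are
given the number $n_f$ of copies of each format $f$ placed above the band.

We enumerate the totals $t_{f,r}\in\{0,\dots,C\}$, the number of labels $f$ in
each row $r$ of the band. For each of the $(C+1)^{FH}$ choices, we label the
band in column-major order. The state consists of the current square, the last
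$2wH+h$ labels, and, for each $f$ and $r$, the number $s_{f,r}$ of labels $f$
used so far in row $r$. The stored labels suffice to detect overlaps. If the
next square is in row $r$ and gets label $f$, its rank is
$$
n_f+\sum_{r'<r}t_{f,r'}+s_{f,r}+1\:,
$$
so its contribution to \eqref{equation:pattern} is known. We accept only final
states with $s_{f,r}=t_{f,r}$ for all $f$ and $r$. This yields the best pattern
for every choice of totals in overall time $(C+1)^{O(H)}\poly(L)$.

Taking the whole grid as the band and running the faster of the two sweeps
proves Theorem~\ref{theorem:algorithm}. \qed

\section{Lower bound}
\label{section:lower-bound}

In this section, we show that a single non-flat shape makes the layout problem
as hard as Theorem~\ref{theorem:algorithm} allows. We specify only values and
multipliers. The reserve price is zero, and all ad factors can be taken equal
and small enough for the click-through rates to be at most $1$.

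\begin{theorem}[Reduction]
\label{theorem:reduction}
For every non-flat shape $P$ there is an integer $K$ with the following
property. Given a 3-CNF formula with $m\ge2$ clauses and integers $R,C$ with
$$
R\ge K \qquad\text{and}\qquad \min\{C,\ R\log C\}\ge Km\:,
$$
one can construct in time $\poly(RC)$ a number $V$ and an instance of the layout
problem on the $R\times C$ grid whose optimum is at least $V$ if and only if the
formula is satisfiable. All squares are available, every ad is single-slot or
has shape $P$, the single-slot ads are identical, and all values and multipliers
are integers bounded by a polynomial in $S$.
\end{theorem}

The proof turns the formula into a few linear equations, the equations into a
packing problem with quotas, and the quotas into bids.

\subsection{From formulas to equations}

Call a matrix $D$ \emph{detecting} if $Dx\neq0$ for every non-zero vector $x$
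with entries in $\{-3,\dots,3\}$. We use two kinds of detecting matrices with
$3m$ columns.
\begin{enumerate}
\item[(D1)] There is one with entries in $\{0,1\}$ and $O(m/\log m)$ rows, and
it can be constructed in time $\poly(m)$. This is a theorem of
\citet{Lindstrom}; see \citet[Theorem~5 of the arXiv version]{KPW} with $d=4$.
\item[(D2)] For each integer $\theta\ge1$, there is one with entries in
$\{0,\dots,4^{\theta-1}\}$ and $\lceil 3m/\theta\rceil$ rows. Each row has the
entries $1,4,16,\dots$ in its own block of at most $\theta$ columns.
\end{enumerate}
The idea of compressing a formula into few equations with such matrices is due
to \citet{KPW}. The next lemma is a variant of their reduction with Boolean
unknowns.

\begin{lemma}
\label{lemma:equations}
Suppose we are given a 3-CNF formula with $m$ clauses and a detecting
$\ell_0\times3m$ matrix $D$ with entries in $\{0,\dots,W\}$. In polynomial time
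one can construct a $3\ell_0\times8m$ matrix $A$ with entries in $\{0,\dots,W\}$
and an integer vector $t$ with $0\le t\le A\mathbf 1$, such that the formula is
satisfiable if and only if $Az=t$ for some $z\in\{0,1\}^{8m}$.
\end{lemma}

\begin{proof}
Repeat literals so that every clause has exactly three. Introduce unknowns
$y,\bar y$ for each occurrence of a variable and unknowns $s,s'$ for each
clause. We write three families of equations. The first has $y+\bar y=1$ for
each occurrence. The second has $\bar y+y'=1$, where $y'$ belongs to the
cyclically next occurrence of the same variable. The third says, for each
clause, that $s$, $s'$ and the unknowns of the three literals sum to $3$. The
equations have a Boolean solution exactly when the formula is satisfiable.

Pad each family with trivial equations to $3m$ rows and write it as $Ez=d$. Each
column of $E$ contains at most one $1$ and is otherwise zero, and $0\le d\le
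E\mathbf1$. For Boolean $z$, the entries of $Ez-d$ lie in $\{-3,\dots,3\}$, so
$Ez=d$ is equivalent to $DEz=Dd$. Stack the three systems $DEz=Dd$.
\end{proof}

\subsection{From equations to quotas}

\begin{definition}[Quota instance]
A \emph{quota instance} on an array of cells consists of sets of cells
$G_1,\dots,G_q$, called \emph{groups}, and integers $1\le d_k\le|G_k|$, called
\emph{quotas}. Each group lies within one row, and all cells of $G_k$ precede
all cells of $G_{k+1}$ in row-major order. A \emph{solution} selects exactly
$d_k$ cells from each $G_k$, and no other cells, so that no two selected cells
are vertically adjacent.
\end{definition}

This is a special case of job interval selection \citep{Spieksma}. The
restriction that groups do not interleave is what will allow an auction to
enforce the quotas. It also means that a group spanning a whole row is the only
group in that row. The next lemma sends $n$ bits unchanged through such a group,
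although the group imposes just one constraint.

\begin{lemma}
\label{lemma:quotas}
Let $A=(a_{e,i})$ be an $\ell\times n$ matrix with entries in $\{0,\dots,W\}$,
and let $t$ be an integer vector with $0\le t\le A\mathbf1$. In time
$\poly(\ell,n,W)$ one can construct a quota instance with $4\ell+7$ rows and
$8(W+1)n$ columns that has a solution if and only if $Az=t$ for some
$z\in\{0,1\}^n$.
\end{lemma}

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=0.75]
\fill[gray!35] (7,1) rectangle (9,2);
\foreach \x in {0,2,...,14} {
  \foreach \y in {0,2} {
    \draw[thick] (\x,\y) rectangle (\x+2,\y+1);
    \fill (\x+0.5,\y+0.5) circle (0.18);
    \draw (\x+1.5,\y+0.5) circle (0.18);
  }
}
\foreach \x in {1,3,...,13} {
  \draw[thick] (\x,1) rectangle (\x+2,2);
  \fill (\x+0.5,1.5) circle (0.18);
  \draw (\x+1.5,1.5) circle (0.18);
}
\foreach \c in {1,...,16} { \node at (\c-0.5,3.4) {\small \c}; }
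\end{tikzpicture}
\caption{\label{figure:switch} A switch with $Q=2$. Each rectangle is a group
with quota $1$, and the gray group determines the state. The black cells form
the standard selection for state $0$. The left ports are columns $1,3,5,7$ and
the right ports are columns $10,12,14,16$.}
\end{center}
\end{figure}

\begin{proof}
Let $Q=W+1$. Add two trivial equations by setting $a_{0,i}=a_{\ell+1,i}=0$ and
$t_0=t_{\ell+1}=0$. Divide the columns into $n$ blocks, and number the columns
of each block $1,\dots,8Q$. The columns $1,3,\dots,4Q-1$ are the \emph{left
ports} of the block, and $4Q+2,4Q+4,\dots,8Q$ are its \emph{right ports}. There
are $2Q$ ports of each kind.

\textbf{Switches.} For $e=0,\dots,\ell+1$ and $i=1,\dots,n$, the \emph{switch}
$(e,i)$ occupies rows $4e+1$, $4e+2$, $4e+3$ of block $i$; see
Figure~\ref{figure:switch}. Each of its two outer rows has the groups
$\{1,2\},\{3,4\},\dots,\{8Q-1,8Q\}$. Its middle row has the groups
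$\{2,3\},\{4,5\},\dots,\{8Q-2,8Q-1\}$. All these quotas are $1$. The
\emph{state} of the switch in a solution is $0$ if cell $4Q$ of the middle row
is selected, and $1$ if cell $4Q+1$ is selected.

If the middle row selects cell $2s$, both outer rows must select cell $2s-1$. If
$s>1$, the middle row must then select cell $2s-2$. By induction, in state $0$
both outer rows select all left ports. By symmetry, in state $1$ they select all
right ports.

Each state is realized by a \emph{standard selection}. For state $0$, take the
odd cell of every outer group and the even cell of every middle group. For state
$1$, do the opposite. In the outer rows, a standard selection uses only those
ports that its state forces.

\textbf{Links.} For $e=0,\dots,\ell$, row $4e+4$ contains one group, called
\emph{link} $e$. In block $i$, it consists of the first $Q$ right ports and the
first $Q+a_{e+1,i}-a_{e,i}$ left ports. The latter number lies between $1$ and
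$2Q-1$. The quota of the link is
$$
nQ+t_{e+1}-t_e\:.
$$
Since $0\le t\le A\mathbf1\le nW\mathbf1$, the quota is at least $n$, and the
link has at least $nQ+t_{e+1}$ cells. So we have a valid quota instance.

\textbf{Correctness.} Consider a solution, and let $z^e_i$ be the state of
switch $(e,i)$. Call a cell of a link \emph{free} if neither of its vertical
neighbors is selected. In block $i$, link $e$ has at most $Q$ free cells if
$z^e_i=z^{e+1}_i=0$. It has at most $Q+a_{e+1,i}-a_{e,i}$ free cells if
$z^e_i=z^{e+1}_i=1$, and none if the two states differ. Because $Q=W+1$, in all
three cases the number of free cells is at most
$$
Q+a_{e+1,i}\,z^{e+1}_i-a_{e,i}\,z^e_i-|z^{e+1}_i-z^e_i|\:.
$$
The sum of these bounds over $i$ is at least the quota. In terms of the
residuals $\Delta_e=\sum_i a_{e,i}z^e_i-t_e$, this says that
$$
\Delta_{e+1}-\Delta_e\ \ge\ \|z^{e+1}-z^e\|_1\qquad(e=0,\dots,\ell)\:.
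$$
But $\Delta_0=\Delta_{\ell+1}=0$. Hence all residuals vanish and all vectors
$z^e$ coincide. Their common value solves $Az=t$.

Conversely, let $Az=t$. Give every switch $(e,i)$ the standard selection for
state $z_i$. Link $e$ then has exactly
$nQ+\sum_i(a_{e+1,i}-a_{e,i})z_i=nQ+t_{e+1}-t_e$ free cells, and we select them
all.
\end{proof}

Next, we replace vertical adjacency by overlap of copies of $P$. Let $(h,s)$ be
the lexicographically last element of the non-flat shape $P$, so that $h\ge1$.
Let $w$ be the largest absolute column coordinate in $P$.

\begin{lemma}
\label{lemma:shear}
Consider an $R'\times C'$ array and a fully available grid with $R\ge2hR'$ and
$C\ge(3w+1)(R'+C')$. The map
$$
\varphi(r,c)=\bigl(hr,\ sr+(3w+1)c+wR'\bigr)
$$
sends cells of the array to admissible positions for $P$, sends rows into rows,
and preserves row-major order. The copies of $P$ placed at the images of two
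distinct cells overlap if and only if the cells are vertically adjacent.
\end{lemma}

\begin{proof}
The covered squares have rows between $1$ and $hR'+h\le R$, and columns between
$1$ and $2wR'+(3w+1)C'+w\le C$. The claims about rows and order are immediate.
Two copies overlap exactly when their positions differ by an element of $P-P$.
If $\varphi(r',c')-\varphi(r,c)\in P-P$, the row coordinate gives $|r'-r|\le1$.
The column coordinate then gives $(3w+1)|c'-c|\le2w+|s|\le3w$, so $c'=c$.
Conversely, $\varphi(r+1,c)-\varphi(r,c)=(h,s)-(0,0)\in P-P$.
\end{proof}

Put $T_k=\varphi(G_k)$. A \emph{quota packing} is a set of disjoint copies of
$P$ that consists of $d_k$ copies with positions in $T_k$ for each $k$. By
Lemma~\ref{lemma:shear}, one exists if and only if the quota instance has a
solution. Note that $q\le\sum_kd_k\le S$.

\subsection{From quotas to bids}
\label{subsection:bids}

An ad of shape $P$ gets more clicks at an earlier position, but it also
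displaces single-slot ads from better squares. We tune this trade-off so that an
ad with the $k$-th highest value is most useful exactly on $T_k$. We need two
simple lemmas.

\begin{lemma}
\label{lemma:profile}
In time $\poly(S)$ one can compute $g:\{1,\dots,S\}\to\Z$ with $|g|\le2S^2$ such
that, for each $k$, the function $j\mapsto g(j)+(2k-1)j$ attains its maximum
$\mu_k$ exactly on $T_k$. Moreover, $\mu_k\ge0$.
\end{lemma}

\begin{proof}
Let $g_0(1)=0$ and
$$
g_0(j+1)=g_0(j)-|\{k:\min T_k\le j\}|-|\{k:\max T_k\le j\}|\:.
$$
The sets $T_k$ do not interleave. So the decrement is at most $2k-2$ for $j<\min
T_k$, exactly $2k-1$ for $\min T_k\le j<\max T_k$, and at least $2k$ for
$j\ge\max T_k$. Hence $g_0(j)+(2k-1)j$ is maximal exactly on the interval $[\min
T_k,\max T_k]$, which meets no other set $T_{k'}$. Let $g=g_0$ on $\bigcup_kT_k$
and $g=g_0-1$ elsewhere. Then $|g|\le2q(S-1)+1\le2S^2$ and $\mu_k\ge
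g(1)+1\ge0$.
\end{proof}

The second lemma is an approximate form of complementary slackness. Suppose each
square $j$ is given a \emph{rent} $\rho_j\ge0$. The \emph{surplus} $\sigma_i(j)$
of ad $i$ at an admissible position $j$ is $v_i\gamma^{f_i}_j$ minus the rents
of the squares that it covers. We put $\sigma_i(0)=0$. The \emph{options} of an
ad are its admissible positions and $0$.

\begin{lemma}
\label{lemma:surplus}
Let $\tau>0$. Suppose each ad $i$ has a number $u_i$ and a set of options,
called its \emph{targets}, such that $|\sigma_i(j)-u_i|\le\tau$ for every target
$j$, and $\sigma_i(j)\le u_i-2N\tau$ for every other option $j$. Let
$V=\sum_j\rho_j+\sum_iu_i-N\tau$.
\begin{enumerate}
\item An assignment with efficiency at least $V$ maps every ad to a target.
\item An assignment that maps every ad to a target and covers the whole grid has
efficiency at least $V$.
\end{enumerate}
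\end{lemma}

\begin{proof}
The efficiency is the total surplus plus the rents of the covered squares. This
gives the second claim. If some ad misses its targets, the efficiency is at most
$\sum_j\rho_j+\sum_iu_i+(N-1)\tau-2N\tau<V$.
\end{proof}

We now construct the auction. Let $M=20S^4$ and
$$
\beta_j=S+1-j\:,\qquad \gamma_j=M^2+M\beta_j+g(j)\:.
$$
Both sequences are positive and decreasing, since $M>4S^2$. There are $S$
single-slot ads of value $M^2$. For each $k$, put $\zeta_k=2k-1\le2S$ and create
$d_k$ ads of shape $P$ and value $|P|(M-\zeta_k)$. We call them \emph{class}
$k$. In total, $N\le2S$.

\begin{lemma}
\label{lemma:bids}
In time $\poly(S)$ one can compute $V$ such that this instance has optimum at
least $V$ if and only if a quota packing exists.
\end{lemma}

\begin{proof}
Let $\rho_j=M^2\beta_j$ and $\tau=4|P|S^3$. A single-slot ad has surplus $0$ for
every option. We set $u_i=0$ and make all its options targets.

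An ad of shape $P$ at position $j$ covers the squares $j+o_p$, where
$o_p=p_1C+p_2\ge0$ for $p=(p_1,p_2)\in P$. If it has class $k$, its surplus is
$$
|P|(M-\zeta_k)\gamma_j-M^2\sum_{p\in P}(\beta_j-o_p)
=c_k+|P|M\bigl(g(j)+\zeta_kj\bigr)-|P|\zeta_k\,g(j)\:,
$$
where
$$
c_k=|P|M\bigl((M-\zeta_k)M-\zeta_k(S+1)\bigr)+M^2\sum_{p\in P}o_p\ \ge\ |P|M\:.
$$
The term $|P|\zeta_kg(j)$ has absolute value at most $\tau$. Let the targets be
$T_k$ and let $u_i=c_k+|P|M\mu_k$. By Lemma~\ref{lemma:profile}, the surplus is
within $\tau$ of $u_i$ on $T_k$, and it is at most $u_i-|P|M+\tau$ for every
other option, including $0$. Since $|P|M=5S\tau\ge(2N+1)\tau$,
Lemma~\ref{lemma:surplus} applies.

An assignment with efficiency at least $V$ therefore places all ads of class $k$
in $T_k$, and these ads form a quota packing. Conversely, a quota packing can be
completed with single-slot ads to cover the grid, which gives efficiency at
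least $V$.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{theorem:reduction}]
Take a detecting matrix with $\ell_0=O(m)$ rows and entries at most $W$, and
apply Lemmas~\ref{lemma:equations}, \ref{lemma:quotas}, \ref{lemma:shear}
and~\ref{lemma:bids}. The quota instance has $12\ell_0+7$ rows and $64(W+1)m$
columns. So there is a constant $\kappa$, depending only on $P$, such that the
construction fits into the grid whenever $R\ge\kappa\ell_0$ and $C\ge\kappa Wm$.
It remains to choose the matrix.

\textbf{Case 1: $C\le Km^2$.} We use (D1), so $W=1$ and $\ell_0=O(m/\log m)$. We
have $C\ge Km$ and
$$
R\ge\frac{Km}{\log C}\ge\frac{K}{2+\log K}\cdot\frac{m}{\log m}\:.
$$
Both conditions hold if $K$ is large enough.

\textbf{Case 2: $C>Km^2$.} We use (D2) with $\theta=\lceil(\log C)/4\rceil$.
Then $W\le\sqrt C$, so $Wm\le C/\sqrt K$. Also $\ell_0\le12m/\log C+1\le13R/K$.
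Again both conditions hold if $K$ is large enough.
\end{proof}

By the sparsification lemma \citep{IPZ}, ETH implies that for some $\delta_0>0$,
satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time
$O(2^{\delta_0m})$.

\begin{corollary}[Lower bounds]
\label{corollary:hardness}
Fix a catalog that contains a non-flat shape. The layout problem is strongly
NP-hard, even on fully available grids with identical single-slot ads. Under
ETH, there is a $\delta>0$ such that these instances cannot be solved
\begin{enumerate}
\item in time $2^{\delta\sqrt{S\log S}}\poly(L)$,
\item in time $2^{\delta C}\poly(L)$, or
\item in time $O(L^{\delta R})$ for any fixed number of rows $R\ge1/\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theorem:reduction} with $C=Km$ and $R=\max\{K,\lceil Km/\log
C\rceil\}$. The reduction takes polynomial time and produces polynomially
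bounded numbers, which proves strong NP-hardness. Since $S=O(m^2/\log m)$, both
$\sqrt{S\log S}$ and $C$ are $O(m)$. This proves the first two bounds for small
$\delta$.

For the third, fix $R\ge K$ and take $C=2^{\lceil Km/R\rceil}$, which exceeds
$Km$ for large $m$. The time of the reduction and the length $L$ are $O(C^a)$,
where $a$ depends only on the catalog. If $\delta R\ge1$, an $O(L^{\delta R})$
algorithm decides the formula in time $O(C^{a\delta R})=O(2^{a\delta Km})$. It
suffices to take $\delta\le\min\{1/K,\ \delta_0/(aK)\}$.
\end{proof}

\section{Pricing algorithm}
\label{section:pricing}

In this section, we complete the layout algorithms to auctions. We assume that
each advertiser has one ad, and that formats and ad factors are known to the
auctioneer.

Let $\pi^*$ be an optimal assignment. \citet{GPR} generalize the second-price
rule by charging an assigned ad $i$ the smallest bid, not below the reserve
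price, for which $\pi^*$ stays optimal. For any catalog, Newton's method
computes this \emph{GSP-like price} with at most $S+2$ calls to the layout
algorithm.

Start with $b$ equal to the reserve price, and compute an optimal assignment
$\pi$ when ad $i$ bids $b$. If $\pi^*$ is equally good, return $b$. Otherwise,
the advantage of $\pi^*$ over $\pi$ is an affine function of the bid, negative
at $b$ and non-negative at $b_i$. Let $b'$ be its zero. No bid in $[b,b')$ keeps
$\pi^*$ optimal, so we repeat with $b'$ in place of $b$. If the next assignment
also beats $\pi^*$, it is better than $\pi$ at $b'$ and no better at $b$. It
therefore gives ad $i$ a strictly larger click-through rate than $\pi$ does.
This rate takes at most $S+1$ values, which bounds the number of calls. Thus all
GSP-like prices can be computed within the time bounds of
Theorem~\ref{theorem:algorithm}.

\subsection{VCG pricing}

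The Vickrey--Clarke--Groves (VCG) mechanism needs an optimal layout, which is
hard to find for non-flat shapes. The optimum in Theorem~\ref{theorem:reduction}
is a polynomially bounded integer, so there is not even a fully polynomial
approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Nevertheless, any fixed
accuracy can be achieved truthfully. We combine the column sweep with the
shifting technique \citep{Baker,HM} and with VCG prices on a restricted range
\citep{NR}.

\begin{theorem}[Truthful approximation scheme]
\label{theorem:ptas}
Fix a catalog and let $0<\eps<1$. Suppose there is no reserve price, and each
advertiser has one ad, a private value per click and a quasi-linear utility.
There is a deterministic truthful auction that runs in time $L^{O(1/\eps)}$ and
obtains at least $1-\eps$ times the optimal efficiency. Its per-click prices lie
between $0$ and the bids.
\end{theorem}

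\begin{proof}
Let $h$ be the largest row coordinate in the catalog and let
$H=\max\{1,\lceil h/\eps\rceil\}$. For $s=0,\dots,H-1$, cut the grid below every
row congruent to $s$ modulo $H$. This gives bands of at most $H$ rows. Let
$\Pi_s$ be the set of assignments in which every assigned ad lies within one
band, and let $\Pi=\bigcup_s\Pi_s$.

A placed ad is cut for at most $h$ values of $s$. Hence, for some $s$, deleting
the cut ads from an optimal assignment loses at most a fraction $h/H\le\eps$ of
its efficiency.

We can optimize exactly over $\Pi_s$. Process the bands from top to bottom, with
the counts $(n_1,\dots,n_F)$ of the copies placed so far as the state. There are
at most $(S+1)^F$ states for each band. The column sweep of
Section~\ref{subsubsection:dp} computes all transitions from a state in time
$(C+1)^{O(H)}\poly(L)$.

The auction outputs a best assignment $\pi^*\in\Pi$. Let $E_{-i}(\pi)$ be the
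efficiency that $\pi$ obtains from the ads other than $i$, and let
$e_i=\max_{\pi\in\Pi}E_{-i}(\pi)-E_{-i}(\pi^*)$. By the optimality of $\pi^*$,
the number $e_i$ lies between $0$ and the contribution of ad $i$ to $\pi^*$. An
assigned ad pays $e_i/\PCTR_{i,\pi^*(i)}$ per click. The expected utility of
advertiser $i$ is then the efficiency of $\pi^*$, evaluated with its true value
in place of its bid, minus a term independent of its bid. Since $\Pi$ does not
depend on the bids, bidding the true value maximizes this utility.
\end{proof}

\section{Extensions}
\label{section:extensions}

We extend the lower bound in two directions. The first restricts the
click-through rates, and the second returns to double-wide ads.

\subsection{One sequence of position multipliers}

Section~\ref{subsection:bids} encodes the instance in the difference between the
sequences $\beta$ and $\gamma$. The models \eqref{equation:position-based} and
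\eqref{equation:slot-based} do not offer this freedom. They are hard
nevertheless, if single-slot ads may have different values.

\begin{theorem}
\label{theorem:one-sequence}
Let the catalog consist of the single square and a non-flat shape $P$. In both
the position-based and the slot-based model, the layout problem on fully
available grids is NP-hard, and under ETH the three running-time bounds of
Corollary~\ref{corollary:hardness} hold. For double-tall ads in the slot-based
model, the problem is strongly NP-hard.
\end{theorem}

\begin{proof}
It suffices to replace the instance of Lemma~\ref{lemma:bids} by one in the
given model, constructed in time $\poly(S)$. We keep the notation $T_k$, $g$,
$\mu_k$, $\zeta_k$ and $o_p$. Write $\gamma_j=\sum_{p\in
P}\lambda_p\beta_{j+o_p}$. In the slot-based model every $\lambda_p$ is $1$. In
the position-based model we take $\lambda_{(0,0)}=|P|$ and all other $\lambda_p$
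zero, which only rescales the values of the ads of shape $P$. In both cases
$\sum_p\lambda_p=|P|$.

\textbf{Multipliers.} Let $B_r=4R-r\in[3R,4R]$ for $r=1,\dots,R$. For each row
$r$ that contains admissible positions for $P$, let
$$
y_r=\frac1{|P|}\sum_{p\in P}B_{r+p_1}\:,\qquad
\omega_{r,p}=\lambda_py_r-B_{r+p_1}\:.
$$
Then $\sum_p\omega_{r,p}=0$. Let $p^*=(h,s)$ be the last element of $P$. Since
$P$ is not flat, $\omega_{r,p^*}$ is non-zero. It equals $y_r-B_{r+h}>0$ in the
slot-based model and $-B_{r+h}$ in the position-based model. We can therefore
find $\eta_1,\dots,\eta_S$ such that
\begin{equation}
\label{equation:eta}
\sum_{p\in P}\omega_{r,p}\,\eta_{j+o_p}=|P|\,g(j)
\qquad\text{for every admissible position $j$, where $r$ is its row.}
\end{equation}
Namely, set $\eta$ to zero on the squares not of the form $j+o_{p^*}$ with $j$
admissible, and solve for $\eta_{j+o_{p^*}}$ in increasing order of $j$. After
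multiplication by $|P|$, this triangular system has polynomially bounded integer
coefficients. By Cramer's rule, each $\eta_j$ has $O(S\log S)$ bits.

Let $Y=1+\lceil\max_j|\eta_j|\rceil$ and $\eps=1/(YS^a)$, where $a$ is a large
integer constant. Below, $O(\eps)$ denotes a quantity of absolute value at most
$\eps YS^{O(1)}$, with an exponent independent of $a$. For a square $j$ in row
$r$, define the multiplier and the rent
$$
\beta_j=B_r-\eps j+\eps^2\eta_j\:,\qquad \rho_j=B_r\beta_j-B_r^2/2\:.
$$
For large $a$, the multipliers are positive and decreasing, and the rents are
positive.

\textbf{Single-slot ads.} Each $T_k$ lies within one row. So the quotas
determine the number of squares of row $r$ that a quota packing would leave
uncovered. Create that many single-slot ads of value $B_r$, or none if the
number is negative. Their targets are the squares of row $r$, where their
surplus is exactly $u_i=B_r^2/2$. At a square $j$ in another row $r'$, their
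surplus is
$$
(B_r-B_{r'})\beta_j+B_{r'}^2/2=u_i-(r-r')^2/2+O(\eps)\:.
$$

\textbf{Ads of shape $P$.} If $T_k$ lies in row $r$, create $d_k$ ads of value
$y_r-\eps\zeta_k>0$ with targets $T_k$. At a position in row $r'$, such an ad
has surplus $\Phi(r')+O(\eps)$, where
$$
\Phi(r')=\sum_{p\in P}\Bigl(\lambda_py_rB_{r'+p_1}-B_{r'+p_1}^2/2\Bigr)
=\Phi(r)-|P|(r-r')^2/2\:.
$$
The linear term in $r-r'$ vanishes by the definition of $y_r$. Also
$\Phi(r)\ge|P|(9R^2-8R^2)\ge1$. At a position $j$ in row $r$ itself, the exact
surplus is
\begin{multline*}
\sum_{p\in P}\Bigl((\omega_{r,p}-\eps\zeta_k\lambda_p)\,\beta_{j+o_p}
+B_{r+p_1}^2/2\Bigr)\\
=c_k+\eps^2|P|\bigl(g(j)+\zeta_kj\bigr)
-\eps^3\zeta_k\sum_{p\in P}\lambda_p\eta_{j+o_p}\:,
\end{multline*}
where $c_k=\Phi(r)+O(\eps)$ does not depend on $j$. Here we used
\eqref{equation:eta} and $\sum_p\omega_{r,p}=0$. The last term has absolute
value at most $\tau=2S|P|Y\eps^3$. Put $u_i=c_k+\eps^2|P|\mu_k$.

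\textbf{Conclusion.} Every ad has surplus within $\tau$ of $u_i$ on its targets.
An ad of shape $P$ has surplus at most $u_i-\eps^2|P|+\tau$ at the other
positions of its target row. In any other row, and when unassigned, every ad has
surplus at most $u_i-1/2+O(\eps)$. Since $N\le2S$, both bounds are at most
$u_i-2N\tau$ for large $a$. A quota packing together with the single-slot ads
covers the grid exactly. By Lemma~\ref{lemma:surplus}, the optimum is at least
$V$ if and only if a quota packing exists.

For double-tall ads in the slot-based model, \eqref{equation:eta} reads
$\eta_{j+C}=\eta_j+4g(j)$. So $\eta$ is integral and $|\eta_j|\le8S^3$. After we
multiply the multipliers by $\eps^{-2}$ and the values by $2/\eps$, they are all
polynomially bounded integers.
\end{proof}

\subsection{Double-wide ads without the row-major order}

\citet{GPR} assume that the last square of a row is at least as good as the
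first square of the next row. If attention instead fades with the distance from
the top left corner, one can only assume that the multipliers decrease along
each row and along each column. Unless $\mathrm{P}=\mathrm{NP}$, their
polynomial running time cannot be kept under this weaker assumption.

\begin{corollary}
Suppose the multipliers $\beta$ are only required to be non-increasing along
each row and along each column. Then the layout problem for single-slot and
double-wide ads is strongly NP-hard, even in the slot-based model on a fully
available grid.
\end{corollary}

\begin{proof}
Transpose the double-tall, slot-based instances of
Theorem~\ref{theorem:one-sequence}. The ads become double-wide, and the
multipliers still decrease along rows and along columns.
\end{proof}

\end{document}
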